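# A Direct Approach with Thresholds for Characterizing the Marginal Distribution Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the market shares observed for a collection of assortments, one would like to know whether a choice model could have produced them. For the marginal distribution model (MDM), Ruan, Li, Murthy and Natarajan (2022) proved that this happens exactly when the assortments admit a ranking compatible with the shares, and that a small linear program decides the question. Their proof rests on a concave reformulation of MDM imported from earlier work and on its optimality conditions. This paper gives a short proof of the full theorem from the definition of the model. A classical inequality shows that, under any extremal distribution, exactly one offered utility exceeds a threshold. The thresholds supply the ranking, and one polygonal curve per product turns a ranking back into a model. No convex optimization, multipliers or quantile functions are needed.

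## 1. Introduction

Discrete choice models link the sales of a product in one assortment to its sales in others. An exact characterization of a model lists all the restrictions this link places on data, and so allows the model to be tested without a parametric family. When such restrictions turn out to be purely ordinal, it is natural to look for an equally elementary explanation.

### 1.1. The choice model and the research question

In the marginal distribution model of Natarajan et al. (2009), each product has a random utility with a prescribed distribution. For each assortment, the dependence among the utilities is chosen to make the expected utility of the best offered product as large as possible. The main theorem of Ruan et al. (2022) characterizes the resulting choice probabilities by the existence of a ranking of the assortments.

Their proof, which is the only one we know, has three layers. It first invokes a theorem that replaces the optimization over joint distributions by a concave program involving integrals of quantile functions. It then takes the ranking from the Karush–Kuhn–Tucker (KKT) multipliers of that program. For the converse, it builds marginals and further multipliers, with separate cases for the tails and for unchosen products, and verifies the KKT system. We ask whether the theorem can be read directly from the random utilities.

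### 1.2. Contributions

**A proof from the definition of MDM.** We remove both the concave program and the KKT system. In their place we use the equality case of one pointwise inequality (Proposition 1), proved in a few lines. The argument relies on no cited result. The concave reformulation, previously the starting point, follows afterwards as a by-product (Corollary 1).

**A uniform treatment of boundary cases.** We express each share as a survival function evaluated at a threshold, and never invert this relation. A zero share then satisfies the same equation as any other, so complementary slackness disappears. Two fixed endpoints replace the cases for the tails. Verifying the constructed model reduces to the fact that shares sum to one.

Section 2 credits the ideas we use and describes the model. Section 3 proves the characterization, and Section 4 concludes.

## 2. Related literature and a threshold description of MDM

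### 2.1. On earlier characterizations and extremal distributions

Fudenberg et al. (2015) characterize additive perturbed utility models by acyclicity conditions. Their working paper (Fudenberg et al. 2014) also treats product-dependent perturbations through an ordering of menus, which is a close precursor of Theorem 1 below. Those results take a deterministic concave program as the model. Theorem 1 itself is due to Ruan et al. (2022), and we retain their idea of interpolating the data linearly to obtain marginals.

The inequality (3) below, and its use for maximizing an expected maximum with given marginals, go back to Lai and Robbins (1976); see also Meilijson and Nádas (1979). Extremal distributions that first draw the winner and then the utilities appear in Bertsimas et al. (2006) and Natarajan et al. (2009). The formula for choice probabilities in Proposition 1 is also known: Natarajan et al. (2009) and Mishra et al. (2014) obtain it from optimality conditions. We claim none of these ingredients as new. Our contribution is the shorter route from the definition to the full characterization.

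### 2.2. The marginal distribution model and its thresholds

Let $\mathcal N=\{1,\dots,n\}$ be the set of products. An assortment is a nonempty subset of $\mathcal N$. Product $i$ has utility $\tilde u_i=\nu_i+\tilde\epsilon_i$, where $\nu_i\in\mathbb R$ and $\tilde\epsilon_i$ has distribution function $F_i$. We work under the same hypothesis as Ruan et al. (2022).

**Assumption 1.** For every $i\in\mathcal N$, the variable $\tilde\epsilon_i$ is integrable and has a density, and $F_i$ is strictly increasing on its support.

Write $G_i(t)=\mathbb P(\tilde u_i>t)=1-F_i(t-\nu_i)$, with $G_i(-\infty)=1$. For a continuous distribution, the last part of Assumption 1 says precisely that

$$
G_i \text{ takes no value in } (0,1) \text{ more than once.} \tag{1}
$$

Indeed, a level set of $G_i$ at a height in $(0,1)$ is a compact interval whose endpoints lie in the support of $\tilde u_i$. The level sets at heights $0$ and $1$ each contain at most one point of the support.

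Let $\Theta$ be the set of joint distributions of $(\tilde u_1,\dots,\tilde u_n)$ with these marginals. The MDM probability of choosing $i$ from an assortment $S$ is the probability that $i$ has the highest utility in $S$, computed under a maximizer of

$$
\sup_{\theta\in\Theta}\ \mathbb E_\theta\Big[\max_{i\in S}\tilde u_i\Big]. \tag{2}
$$

**Proposition 1 (Choice by a threshold).** *Let Assumption 1 hold, and let $t\in[-\infty,\infty)$ satisfy $\sum_{i\in S}G_i(t)=1$. Then (2) has a maximizer. Under every maximizer, the best product in $S$ is almost surely unique, and it is $i$ with probability $G_i(t)$.*

*Proof.* If $t=-\infty$, then $S$ is a singleton and the claim is trivial. For finite $t$, let $K$ be the number of $i\in S$ with $\tilde u_i>t$. Pointwise,

$$
\max_{i\in S}\tilde u_i\ \le\ t+\sum_{i\in S}(\tilde u_i-t)^+ . \tag{3}
$$

Outside the null event that some $\tilde u_i$ equals $t$, equality holds in (3) if and only if $K=1$.

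Some $\theta\in\Theta$ has $K=1$ almost surely. To construct it, draw $I\in S$ with $\mathbb P(I=i)=G_i(t)$. Given $I$, draw the utilities independently from their marginals, conditioning $\tilde u_I$ on $(t,\infty)$ and each $\tilde u_j$ with $j\in S\setminus\{I\}$ on $(-\infty,t]$. For $i\in S$, the two half-lines are used with probabilities $G_i(t)$ and $1-G_i(t)$, which are their marginal masses. Hence the marginals are correct, and a half-line of mass zero is never used.

The right side of (3) has the same finite mean under every $\theta\in\Theta$. The maximizers of (2) are therefore exactly the distributions in $\Theta$ with $K=1$ almost surely. Under any of them, the best product is the only one in $S$ whose utility exceeds $t$, so it is $i$ with probability $G_i(t)$. ∎

## 3. The exact characterization and its direct proof

### 3.1. A characterization through a ranking of assortments

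Let $\mathcal S$ be a collection of assortments. Choice data $\boldsymbol p_{\mathcal S}=(p_{i,S}: i\in S,\ S\in\mathcal S)$ consist of nonnegative numbers with $\sum_{i\in S}p_{i,S}=1$ for each $S\in\mathcal S$. The data are *MDM-representable* if a single family $(\nu_i,F_i)_{i\in\mathcal N}$ satisfying Assumption 1 yields them as its choice probabilities on all $S\in\mathcal S$.

**Theorem 1 (Ruan et al. 2022, Theorem 1).** *The data $\boldsymbol p_{\mathcal S}$ are MDM-representable if and only if some $\lambda:\mathcal S\to\mathbb R$ satisfies, for all $S,T\in\mathcal S$ and $i\in S\cap T$,*

$$
\lambda(S)>\lambda(T)\quad\text{if}\quad p_{i,S}<p_{i,T}, \tag{4a}
$$

$$
\lambda(S)=\lambda(T)\quad\text{if}\quad p_{i,S}=p_{i,T}\neq0. \tag{4b}
$$

*Representability can therefore be decided by a linear program with $|\mathcal S|$ continuous variables and at most $n|\mathcal S|$ constraints.*

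One may picture (4) as saying that, for each product $i$, the points $(\lambda(S),p_{i,S})$ lie on a survival curve. Proposition 1 says the same of MDM, with thresholds on the horizontal axis.

*Proof.* *Necessity of (4):* Suppose that an MDM represents the data. For $S\in\mathcal S$, define

$$
t_S=\max\Big\{t\in[-\infty,\infty):\ \sum_{j\in S}G_j(t)\ge1\Big\}.
$$

The sum is continuous on $[-\infty,\infty)$, equals $|S|\ge1$ at $-\infty$, and tends to $0$ at $+\infty$. Thus $t_S$ exists and the sum equals $1$ there. Proposition 1 gives $p_{i,S}=G_i(t_S)$ for all $i\in S$.

Let $i\in S\cap T$. If $p_{i,S}<p_{i,T}$, then $t_S>t_T$ because $G_i$ is nonincreasing. Suppose next that $p_{i,S}=p_{i,T}\ne0$ but, say, $t_S<t_T$. By (1), the common value is $1$. Then $\sum_{j\in S}G_j(t_T)\ge G_i(t_T)=1$, contradicting the maximality of $t_S$. Hence $\lambda(S)=e^{t_S}$, with $e^{-\infty}=0$, satisfies (4).

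*Sufficiency of (4):* Only the order of the values of $\lambda$ matters, so we may assume that they lie in $(0,1)$. Fix a product $i$ and plot the points

$$
(0,1),\qquad \big(\lambda(S),\,p_{i,S}\big)\ \text{ for } S\in\mathcal S \text{ containing } i,\qquad (1,0).
$$

By (4a), $\lambda(S)\le\lambda(T)$ implies $p_{i,S}\ge p_{i,T}$. So points with the same abscissa coincide, and the heights do not increase from left to right. Join consecutive points by line segments and extend by constants outside $[0,1]$. The resulting $G_i$ is the survival function of a distribution on $[0,1]$ with a piecewise constant density.

A horizontal segment at a height in $(0,1)$ would join two data points that violate (4b), so (1) holds. Thus $\nu_i=0$ and $F_i=1-G_i$ satisfy Assumption 1. For every $S\in\mathcal S$,

$$
\sum_{i\in S}G_i(\lambda(S))=\sum_{i\in S}p_{i,S}=1 .
$$

By Proposition 1, this model chooses $i$ from $S$ with probability $G_i(\lambda(S))=p_{i,S}$.

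*The linear program:* For each product $i$, list the assortments in $\mathcal S$ containing it as $S_1,\dots,S_m$, in nonincreasing order of $p_{i,S}$. Let $l$ be the number of these with $p_{i,S}>0$. If $l=0$, product $i$ imposes no condition. Otherwise, for each $k=2,\dots,m$, put $j=\min(k-1,l)$ and require

$$
\lambda(S_k)=\lambda(S_j)\ \text{ if } p_{i,S_k}=p_{i,S_j},
\qquad
\lambda(S_k)\ge\lambda(S_j)+1\ \text{ otherwise.} \tag{5}
$$

Condition (4) for product $i$ concerns only pairs $S_a,S_b$ with $a<b$ and $a\le l$. For such a pair, it follows by chaining the constraints (5) from $b$ down to $a$. Conversely, a sufficiently large positive multiple of any solution of (4) satisfies (5). Representability is thus equivalent to the feasibility of (5), which has $|\mathcal S|$ variables and at most $|\mathcal S|$ constraints per product. ∎

The value $t_S=-\infty$ occurs only for a singleton whose utility is unbounded below. In that case the stationarity equation used by Ruan et al. (2022) would require an infinite multiplier. The argument above covers it along with all other assortments.

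### 3.2. On the concave reformulation of MDM

MDM is often specified through the concave program of Natarajan et al. (2009), stated as Lemma 1 in Ruan et al. (2022). That result played no part in our proof. We deduce it here to confirm that Theorem 1 holds under either definition of the model.

**Corollary 1.** *Under Assumption 1, the MDM choice probabilities for an assortment $S$ are the unique maximizer, over probability vectors $(x_i: i\in S)$, of*

$$
\sum_{i\in S}\int_0^{x_i}q_i(y)\,dy,\qquad\text{where } q_i(y)=\nu_i+F_i^{-1}(1-y).
$$

*Proof.* The integrals are finite because the utilities are integrable. The claim is trivial for a singleton, so let $|S|\ge2$. Then the threshold $t=t_S$ defined above is finite. Replacing every $q_i$ by $q_i-t$ changes the objective by a constant. Since $G_i(q_i(y))=y$ for $y\in(0,1)$, the integrand $q_i(y)-t$ is positive for $y<G_i(t)$ and negative for $y>G_i(t)$. Each summand is therefore uniquely maximized at $x_i=G_i(t)$. These values sum to one, and they are the choice probabilities by Proposition 1. ∎

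## 4. Conclusions

Under MDM, a product is chosen exactly when its utility exceeds a threshold attached to the assortment. The largest such thresholds rank the assortments, and any compatible ranking serves as the thresholds of a model with polygonal marginals. These two observations prove the characterization of Ruan et al. (2022) for arbitrary assortment collections, including shares equal to zero or one and marginals with bounded or unbounded support.

## References

D. Bertsimas, K. Natarajan, and C.-P. Teo. Tight bounds on expected order statistics. *Probability in the Engineering and Informational Sciences*, 20(4):667–686, 2006.

D. Fudenberg, R. Iijima, and T. Strzalecki. Stochastic choice and revealed perturbed utility. Working paper version, Harvard University, 2014.

D. Fudenberg, R. Iijima, and T. Strzalecki. Stochastic choice and revealed perturbed utility. *Econometrica*, 83(6):2371–2409, 2015.

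T. L. Lai and H. Robbins. Maximally dependent random variables. *Proceedings of the National Academy of Sciences*, 73(2):286–288, 1976.

I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16(3):671–677, 1979.

V. K. Mishra, K. Natarajan, D. Padmanabhan, C.-P. Teo, and X. Li. On theoretical and empirical aspects of marginal distribution choice models. *Management Science*, 60(6):1511–1531, 2014.

K. Natarajan, M. Song, and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 55(3):453–469, 2009.

Y. Ruan, X. Li, K. Murthy, and K. Natarajan. A nonparametric approach with marginals for modeling consumer choice. arXiv:2208.06115, 2022.
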